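# A Tight Competitive Analysis of Flowtime in Online Multi-Agent Path Finding with Rerouting

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Multi-Agent Path Finding (MAPF), $m$ agents are revealed over time, may wait outside an undirected graph before entering it, and leave it at their goals. For algorithms that may reroute agents, Ma (2021) left a gap between $4/3$ and $O(m)$ for the competitive ratio with respect to flowtime. We show that the best possible ratio is $\Theta(\sqrt m)$ when computation time is not restricted. The upper bound is attained on every connected graph by a deterministic algorithm that knows nothing about future agents, not even their number. The lower bound holds on a $1\times5$ grid, even for randomized algorithms that know $m$. We also show that following a flowtime-optimal plan for all revealed agents, recomputed at every release time, has competitive ratio $\Omega(m)$ on the same grid. In the worst case, optimal replanning is therefore polynomially worse than delaying agents on purpose.

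## 1 Introduction

Online Multi-Agent Path Finding (MAPF) (Švancara et al. 2019) asks for collision-free paths through a shared region, such as a road intersection or a warehouse junction, for agents that become known only when they reach it. A planner that may reroute agents can revise its decisions. However, it cannot take an agent out of the region before the agent reaches its goal.

Ma (2021) began the competitive analysis of this problem. He proved that *rational* algorithms, whose plans always meet bounds derived from routing the agents one at a time, are $O(m)$-competitive with respect to flowtime for $m$ agents. He showed that this is tight for rational algorithms without rerouting. With rerouting, his lower bound is $4/3$, and he asked whether it can be attained or the bounds tightened. In this paper, we determine the best ratio achievable with rerouting up to a constant factor.

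### 1.1 Related Work

**Offline MAPF:** Stern et al. (2019) survey the variants of MAPF. Minimizing flowtime is NP-hard (Yu and LaValle 2013), also when agents appear and disappear (Ma 2021). Bentert et al. (2026) study the parameterized complexity of makespan in the latter setting. They save time by letting agents with codirectional paths travel together, an idea that also underlies our convoys.

**Online MAPF:** Švancara et al. (2019) introduced *snapshot-optimal* algorithms, which always follow a best plan for the agents revealed so far. Ma (2021) calls them *optimally rational*. Morag et al. (2022) compare their solutions with offline optima. We know of no earlier improvement on Ma's $O(m)$ upper bound.

**Online Scheduling:** Geng et al. (2025) give a randomized $O(\sqrt n)$-competitive algorithm for the flowtime of $n$ non-preemptive jobs on one machine. Like ours, it sets a few jobs aside. It needs to know $n$, and they prove that no sublinear ratio is possible in that model otherwise. Jahanjou, Rajaraman, and Stalfa (2020) show that average response time in a switch has no bounded competitive ratio. Our Theorem 12 adapts their adversary to MAPF. Theorem 14 is similar in spirit to the instability of maximum-size matching in switches (McKeown et al. 1999). We also use the standard techniques of batching and doubling (Shmoys, Wein, and Williamson 1995) and of averaging over shifts and delays (Hochbaum and Maass 1985; Leighton, Maggs, and Rao 1994).

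### 1.2 Assumptions and Contributions

We use the model of Ma (2021) and his class PLAN-ALL of algorithms that may reroute. The graph is known in advance, computation time is not charged, and the objective is flowtime.

Our first and main contribution is CONVOY, a deterministic $O(\sqrt m)$-competitive algorithm for all connected undirected graphs. It needs no knowledge of $m$, and the hidden constant, which is large, does not depend on the graph. Like the optimally rational algorithms, it solves NP-hard offline problems. It is not rational in Ma's sense, since it delays even a lone agent.

Our second contribution is a matching lower bound for all algorithms, rational or not. In particular, no algorithm attains the ratio $4/3$ or any other constant.

Our third contribution is an $\Omega(m)$ lower bound for all algorithms in PLAN-ALL that are optimally rational with respect to flowtime. Table 1 compares the results.

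| Bound | Ma (2021) | This paper |
|---|---|---|
| Upper, for the best algorithm | $O(m)$ | $O(\sqrt m)$, deterministic [Thm. 11] |
| Lower | $4/3$, for rational algorithms | $\Omega(\sqrt m)$, for all algorithms [Thm. 12] |
| Lower, for optimally rational algorithms | $4/3$ | $\Omega(m)$ [Thm. 14] |

*Table 1: Competitive ratios in PLAN-ALL with respect to flowtime.*

## 2 Online Multi-Agent Path Finding

Let $G=(V,E)$ be a finite connected undirected graph with distance function $d$. All times are integers. Agent $a_i$, for $i=1,\dots,m$, has a start vertex $s_i$ and a goal vertex $g_i\ne s_i$, and is revealed at its release time $r_i\ge0$. We write $\mathit{dist}_i=d(s_i,g_i)$.

A path $\pi_i$ places the agent at $s_i$ at some time $t_i^{(s)}\ge r_i$. In each step, the agent then waits or crosses an edge, until it reaches $g_i$ at its arrival time $t_i^{(g)}$ and is removed. We say that it *is at* $\pi_i(t)$ for $t_i^{(s)}\le t\le t_i^{(g)}$, and that it *occupies* $\pi_i(t)$ for $t_i^{(s)}\le t<t_i^{(g)}$. Two agents collide if they occupy the same vertex at the same time or cross the same edge in opposite directions in the same step.

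A plan assigns paths to agents. Its *flowtime* is the sum of the *service times* $t_i^{(g)}-r_i$. Let $F$ be the least flowtime of a collision-free plan for all agents. Then
$$F\ge\sum_i\mathit{dist}_i\ge m.$$
An algorithm is $\alpha$-competitive if its flowtime is always at most $\alpha F$ plus a constant. For randomized algorithms, we use the expected flowtime on an instance fixed in advance.

An algorithm in PLAN-ALL may replace the remaining paths of all revealed agents at each release time. Any online rule that chooses moves step by step and delivers all agents gives such an algorithm: at each release time, simulate the rule with no further releases and output the resulting paths.

To *stretch* a plan by a strictly increasing integer function $\lambda$, let every start, move, and arrival that was completed at time $y$ be completed at time $\lambda(y)$ instead. All agents wait in the remaining steps.

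**Observation 1.** *A plan stays collision-free if we delete agents, end walks at their first visit to the goal, or stretch it.*

*Reason.* The first two operations only remove occupations and moves. The third only inserts steps in which nobody moves. ∎

## 3 The Algorithm CONVOY

CONVOY cuts the input into pieces of duration $O(\sqrt F)$ and replays an optimal plan for each piece. The few agents that do not fit are *diverted*. Stopping the replay for the whole trip of a diverted agent could delay all later agents too much. The diverted agents therefore travel in convoys while the replay continues.

The replay is suspended at a vertex only for the short time that a convoy needs to pass. This disturbs just the agents that cross the moving front of the suspension, and these are diverted in turn. We adjust the speed of the convoys to keep their number small.

The replayed plans use *frame time* and the convoys use *slow time*. Section 3.4 merges the two. A *scale* is one of the numbers $16,16^2,16^3,\dots$.

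### 3.1 Frames

CONVOY produces frames $j=0,1,2,\dots$. Frame $j$ has a scale $W_j$, called its *width*, a *load* $f_j$, and an interval $[b_j,b_{j+1})$ of frame time, where $b_0=0$. A *padding* frame has length $W_j$, load $0$, and no agents.

Start with $p=0$ and $W=16$, and output three padding frames of width $16$. Then repeatedly wait until time $p+2W$, compute the optimal flowtime $F'$ of all agents released before that time, and proceed as follows.

- **If $10^7F'>W^2$,** output three padding frames of width $W$, multiply $W$ by $16$, and output three padding frames of the new width.
- **Otherwise,** compute an optimal plan for just the agents released in $[p,p+2W)$, and let $f$ be its flowtime. Choose $p'\in[p+W,p+2W)$ to minimize the number of agents with $r_i<p'\le t_i^{(g)}$ in this plan, and divert these agents. Output a *regular* frame $j$ of width $W$, length $p'-p$, and load $f$. The agents released in $[p,p')$ *belong* to it. Those not diverted become *express* agents and keep their paths, shifted in time by $b_j-p$. Finally, set $p=p'$.

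The express paths of frame $j$ lie in $[b_j,b_{j+1})$ and occupy at most $f_j$ vertex-time pairs. Hence the express paths of all frames together are collision-free.

**Lemma 2.** *Let $W^*=\max_jW_j$.*

1. *The widths are non-decreasing, $W_j\le b_{j+1}-b_j<2W_j$, and $W^*=O(\sqrt F)$.*
2. *Frame $j$ is output by time $b_j+2W_j$. If $a_i$ belongs to it, then $b_j\le r_i+7W^*$.*
3. *If one of the frames $j-2,j-1,j$ is regular, then $W_{j-3}=W_j$.*
4. *Forming frame $j$ diverts at most $f_j/W_j$ agents, and $\sum_{k\le j}f_k/W_k\le4\cdot10^{-7}W_j$.*

*Proof.* The width grows only while $W^2<10^7F$, which gives Part 1. The shift $b_j-p$ is the total length of the earlier padding frames. There are at most six of each width, so the shift lies in $[0,7W^*]$. This gives Part 2. Part 3 holds because the three frames on either side of a regular frame have its width.

For Part 4, an agent satisfies $r_i<p'\le t_i^{(g)}$ for at most $t_i^{(g)}-r_i$ of the $W_j$ choices of $p'$. Averaging gives the first claim. Now fix a width $W$ and consider the regular frames $k\le j$ of that width. Take an optimal plan for the value $F'\le10^{-7}W^2$ computed for the last of them. Restricting it to the agents released in the interval $[p,p+2W)$ of frame $k$ gives a plan of flowtime at least $f_k$. Each release time lies in at most two of these intervals, so the loads sum to at most $2\cdot10^{-7}W^2$. Divide by $W$ and sum over the scales $W\le W_j$. ∎

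### 3.2 Convoys and Waves

This subsection ignores release times and allows negative times. We first route a group of agents so that every vertex is used only during two short intervals.

**Lemma 3.** *Suppose that $q\ge1$ agents have their start and goal vertices within distance $\rho$ of a vertex $u$. Then at least $q/4$ of them have a collision-free plan in which an agent is at vertex $v$ at time $y$ only if*
$$d(u,v)\le\rho+2q\qquad\text{and}\qquad\bigl||y|-d(u,v)\bigr|\le20q.$$

*Proof.* Consider first a group of at most $\ell$ agents and a shortest path with $2\ell$ edges and midpoint $c$. Take a shortest-path tree rooted at $c$ that contains this path. The two halves of the path lie in different subtrees $Q_1,Q_2$ of children of $c$. Every agent has at least one of four types:

1. Neither its start nor its goal is in $Q_1$.
2. Neither its start nor its goal is in $Q_2$.
3. It travels from $Q_2$ to $Q_1$.
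4. It travels from $Q_1$ to $Q_2$.

By symmetry, we may assume that at least a quarter of the group has type 1 or that at least a quarter has type 3. Number these agents $n=1,2,\dots$. Define the *height* of $v$ as $d(c,v)$ for $v\in Q_1$ and as $-d(c,v)$ otherwise.

For type 3, agent $n$ follows its tree path and has height $n+y$ at time $y$. For type 1, agent $n$ walks along the tree to $c$, continues for $n$ edges along the half in $Q_1$, returns to $c$, and walks along the tree to its goal. We time this walk so that its height at time $y$ is $n-|y|$.

In both cases, different agents have different heights, and all heights change in the same direction in each step. There are thus no collisions. Moreover, $\bigl||y|-d(c,v)\bigr|\le\ell$ whenever an agent is at $v$ at time $y$.

Let $e=\max_vd(u,v)$. If $e\ge2q$, apply the construction with $\ell=q$ and a shortest path that begins at $u$. Since $d(u,c)=q$, both inequalities follow.

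If $e<2q$, any plan within the time interval $[0,20q]$ satisfies both inequalities. For $e=1$, route the agents one at a time. For $e\ge2$, let $\ell=\lfloor e/2\rfloor$ and use a shortest path with $2\ell$ edges that begins at $u$. Every vertex is within distance $e+\ell\le4\ell$ of $c$, so the construction takes at most $10\ell$ steps. Split the agents into $\lceil q/\ell\rceil\le2q/\ell$ groups of size at most $\ell$, and apply it to the groups in succession from time $0$. ∎

**Definition 4 (Wave).** A *wave* is a function $\phi:V\to\mathbb Z$ whose values at adjacent vertices differ by at most one, together with a positive integer *thickness* $\theta_\phi$. A set of waves *covers* a plan if, whenever an agent is at $v$ at time $y$, one of them satisfies $\phi(v)\le y<\phi(v)+\theta_\phi$.

**Lemma 5.** *Let $D$ be a scale and $\sigma$ a time. Let $A$ be a set of $k$ agents with $1\le k\le D/200$, each with $\mathit{dist}_i\le D$. There are a set $B\subseteq A$ with $|B|\ge\sqrt k/4$, a non-empty set $C$ of start vertices of agents in $A$, and a collision-free plan for $B$ with the following properties.*

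- *It uses only times in $[\sigma,\sigma+10D)$ and vertices within distance $4D$ of $C$.*
- *It is covered by the two waves $\phi^\pm(v)=\sigma+4D\pm\min(d(C,v),4D)$, each of thickness $200|B|$.*

*Proof.* Let $q=\lceil\sqrt k\rceil$. Suppose that $q$ agents start within distance $2D$ of the start vertex $u$ of some agent in $A$. Apply Lemma 3 to them with $\rho=3D$, shift the plan by $\sigma+4D+20q$, and let $C=\{u\}$. We have $3D+2q\le4D$, and thickness $40q+1\le200|B|$ suffices to cover the plan.

Otherwise, greedy selection gives a set $B$ of at least $\sqrt k$ agents whose start vertices are pairwise more than $2D$ apart. Let $C$ consist of these vertices. All agents in $B$ start at time $\sigma+4D$ and follow shortest paths. The paths are vertex-disjoint, and $\phi^+$ covers them.

In both cases, all covered times lie in $[\sigma,\sigma+9D)$. ∎

We call $B$, together with its plan and its two waves, a *batch* of scale $D$.

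### 3.3 Rounds

A *$D$-slot* is an interval $[\sigma,\sigma+10D)$ of slow time, where $D$ is a scale and $\sigma$ is a non-negative multiple of $10D$. Any two slots are disjoint or nested. Each slot receives at most one batch, whose plan and wave values lie in the slot. The batches together form the *slow plan*. Summing over their waves, define
$$H(v,y)=\sum_{\phi:\ \phi(v)<y}3\theta_\phi .$$

Let $y_0=z_0=0$. For $j\ge1$, CONVOY runs round $j$ immediately after it outputs frame $j$. The round extends the slow plan and chooses a slow time $y_j$ to be aligned with $b_j$. For a given value of $y_j$, write
$$\lambda_j(y)=b_j+\max\bigl(y-y_j,\ 2(y-y_j)\bigr).$$

**Step 1 (form batches).** Let $z_j=y_{j-1}+4W_j$. Process the slots that begin in $[z_{j-1},z_j)$ in order of their beginning, larger slots first in case of ties.

The *candidates* for a $D$-slot beginning at $\sigma$ are the diverted agents that have no batch yet and for which $D$ is the smallest scale at least $\max(\mathit{dist}_i,W_j)$. A candidate $a_i$ is *blocked* if a wave $\phi$ of an existing batch of larger scale satisfies $|\phi(s_i)-\sigma|<15D$. If there are unblocked candidates, apply Lemma 5 to them. Lemma 7 will show that its size condition holds.

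**Step 2 (choose the speed).** The admissible values of $y_j$ are the integers with
$$\tfrac12(b_j-b_{j-1})\le y_j-y_{j-1}\le b_j-b_{j-1}.$$
Such a value *hits* an express agent of frame $j-2$, $j-1$, or $j$ if the agent occupies some vertex $v$ at some frame time $x$, and some wave has a value $y=\phi(v)\in[y_{j-1},z_j)$ with
$$0\le\lambda_j(y)-H(v,y)-x\le3.\tag{1}$$
Choose an admissible value that hits the fewest agents. These agents are diverted and cease to be express agents.

Waves from later rounds have all their values at least $z_j$, so (1) can be evaluated in round $j$. Lemma 2 also gives
$$y_{j+1}\le y_{j-1}+b_{j+1}-b_{j-1}<z_j.\tag{2}$$

### 3.4 The Merged Plan

For $y_{j-1}\le y\le y_j$, define
$$\lambda(y)=\min\bigl(\lambda_{j-1}(y),\lambda_j(y)\bigr).$$
Admissibility implies that $\lambda(y_j)=b_j$ and that $\lambda(y+1)-\lambda(y)\in\{1,2\}$. In the *merged plan*, the diverted agents follow the slow plan stretched by $\lambda$.

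Each wave suspends the replay at each vertex for $3\theta_\phi$ steps. Formally, for integers $t$ and $x$, let
$$h(v,t)=\sum_{\phi:\ \lambda(\phi(v))\le t}3\theta_\phi,\qquad T(v,x)=\min\{t: t-h(v,t)\ge x\}.$$
If an agent is never diverted and is at $v$ at frame time $x$, then the merged plan places it at $v$ at time $T(v,x)$.

CONVOY executes the merged plan stretched by the strictly increasing function
$$\mu(t)=t+6W_{k+2}\qquad\text{for }b_k\le t<b_{k+1}.$$

## 4 Feasibility of CONVOY

We show that few agents are diverted, that the merged plan consists of valid collision-free paths, and that it can be executed online.

### 4.1 The Number of Diverted Agents

**Lemma 6.** *Let $B$ be a batch with slot $[\sigma,\sigma+10D)$ and vertex set $C$. Let $\phi$ be a wave of a batch whose slot strictly contains that of $B$. Then $|\phi(v)-\sigma|\ge11D$ whenever $d(C,v)\le4D$.*

*Proof.* The larger slot was processed first. Every vertex $u\in C$ is the start vertex of an unblocked candidate, so $|\phi(u)-\sigma|\ge15D$. The claim follows from $|\phi(u)-\phi(v)|\le d(u,v)$. ∎

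**Lemma 7.** *At most $W_j/2400$ agents have been diverted by the end of round $j$. Consequently, the waves created by then satisfy $\sum_\phi3\theta_\phi\le W_j/2$.*

*Proof.* We show by induction that round $j$ diverts at most $120\sum_{k=j-2}^jf_k/W_k$ agents, omitting terms with $k<0$. By Lemma 2, the total up to the end of round $j$ is then at most
$$361\sum_{k\le j}f_k/W_k\le W_j/2400.$$
The induction hypothesis already gives this bound during Step 1 of round $j$, so Lemma 5 is applicable there. The second claim follows because a batch $B$ contributes $1200|B|$ to the sum.

If frames $j-2,j-1,j$ contain no regular frame, nobody is hit. Otherwise, $W_{j-3}=W_j=:W$. We claim that, at any vertex $v$, the waves take at most $15$ distinct values in $[y_{j-1},z_j)$.

A batch of scale $D<W$ was created in a round $k\le j-4$ with $W_k\le D\le W/16$. Its slot ends before
$$z_k+10D\le y_{k-1}+\tfrac{14}{16}W<y_{j-3}+W\le y_{j-1}.$$
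Hence only batches of scale at least $W$ matter.

Consider an interval $J=[nW,(n+1)W)$ with $n$ an integer. Suppose that a batch of scale $D\ge W$ has a wave with $\phi(v)\in J\setminus\{nW\}$. Then its slot contains $J$. Also, $d(C,v)<4D$, since otherwise $\phi(v)$ would be a multiple of $D$. By Lemma 6, no larger batch whose slot contains $J$ has a wave value at $v$ in $J$. There is thus at most one such batch, and the waves take at most three values in $J$. The interval $[y_{j-1},z_j)$ meets at most five intervals $J$, which proves the claim.

For fixed $v$, $x$, and $y$, the value $\lambda_j(y)$ is strictly decreasing in $y_j$, and $H(v,y)$ does not depend on $y_j$. So (1) holds for at most four choices of $y_j$. There are at least $W/2$ admissible choices. The best one therefore hits at most
$$\frac{4\cdot15\,(f_{j-2}+f_{j-1}+f_j)}{W/2}$$
agents, as required. ∎

### 4.2 Paths and Collisions

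Let $\delta(v,x)=T(v,x)-x$ denote the *delay*. The function $t-h(v,t)$ equals $t$ for $t<0$ and increases by at most one per step. It therefore equals $x$ at $t=T(v,x)$. Hence $T(v,\cdot)$ is strictly increasing, $\delta(v,\cdot)$ is non-decreasing, and
$$\delta(v,x)=h(v,T(v,x)).\tag{3}$$

Next, the waves counted in $h(v,b_{k+2}-1)$ satisfy $\phi(v)<y_{k+2}<z_{k+1}$ by (2), so they were created by round $k+1$. Lemma 7 gives $h(v,b_{k+2}-1)\le W_{k+1}/2$. Since $b_{k+2}-b_{k+1}\ge W_{k+1}\ge16$, it follows that
$$T(v,x)<b_{k+2}\qquad\text{for all }x\le b_{k+1}+7.\tag{4}$$

**Lemma 8.** *If an agent is never diverted, then the delay is constant along its path. Its merged path is thus a shifted copy of its frame path.*

*Proof.* Let $u$ and $v$ be equal or adjacent. For every wave, $\lambda(\phi(u))$ and $\lambda(\phi(v))$ differ by at most two, so $h(v,t)\le h(u,t+2)$. For $t=T(u,x+2)-2$, this gives $t-h(v,t)\ge x$. Therefore,
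$$\delta(v,x)\le\delta(u,x+2)\qquad\text{for all }x.\tag{5}$$

Suppose that the agent belongs to frame $k$, is at $u$ at frame time $x$ and at $v$ at frame time $x+1$, and that $\delta(u,x)\ne\delta(v,x+1)$. By monotonicity and (5), both delays lie between $\delta(u,x-1)$ and $\delta(u,x+3)$. Hence $\delta(u,x')>\delta(u,x'-1)$ for some $x'\in[x,x+3]$.

Let $t=T(u,x'-1)+1$. If $h(u,t)=h(u,t-1)$, then $T(u,x')=t$ and the delay does not increase at $x'$. So some wave has a value $y=\phi(u)$ with $\lambda(y)=t$, and
$$x'=t-h(u,t-1)=\lambda(y)-H(u,y).$$

We have $t\ge x'\ge b_k$, and $t\le b_{k+2}$ by (4). Thus $y_k\le y\le y_{k+2}$. By the definition of $\lambda$, some $j\in\{k,k+1,k+2\}$ satisfies $\lambda(y)=\lambda_j(y)$ and $y_{j-1}\le y\le y_{j+1}<z_j$. Then (1) holds, and the agent is diverted in round $j$. This is a contradiction. ∎

**Lemma 9.** *The plan executed by CONVOY is collision-free, respects the release times, and can be executed online.*

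*Proof.* By Observation 1, it suffices to exclude collisions in the merged plan.

*Two diverted agents.* It suffices to consider the slow plan. A collision would involve two batches with strictly nested slots. Let the smaller have slot $[\sigma,\sigma+10D)$ and vertex set $C$. The agent of the larger batch is then at a vertex $v$ with $d(C,v)\le4D$ at a time in this slot. The larger batch was created first, so its waves have thickness at most $D$ by Lemma 7, applied to the round that created the smaller one. One of these waves thus has $\sigma-D<\phi(v)<\sigma+10D$, contradicting Lemma 6.

*Two express agents.* Since $T(v,\cdot)$ is injective, a vertex collision would already be present in frame time. Suppose that agents with delays $\delta_1$ and $\delta_2$ move from $u$ to $v$ and from $v$ to $u$, respectively, between times $t$ and $t+1$. By (3) and Lemma 8,
$$\delta_1=h(u,t)\le h(u,t+1)=\delta_2=h(v,t)\le h(v,t+1)=\delta_1.$$
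The delays are equal, so this collision would also be present in frame time.

*One agent of each kind.* Suppose that a diverted agent occupies $u$ at time $t$. Some wave $\phi$ covers the corresponding slow time. With $t_0=\lambda(\phi(u))$, we get $t_0\le t<t+1\le t_0+2\theta_\phi$. For $t'\in\{t,t+1\}$, we have $t'-(t_0-1)\le3\theta_\phi\le h(u,t')-h(u,t_0-1)$, and hence
$$t'-h(u,t')\le(t_0-1)-h(u,t_0-1).$$
So $t'$ is not a value of $T(u,\cdot)$, and no express agent is at $u$ at time $t$ or $t+1$. This excludes both kinds of collision.

*Online execution.* The merged plan for times before $b_{k+1}$ is known after round $k+2$. Indeed, the slow plan and $\lambda$ are then known up to $y_{k+2}$. No agent of frames $0,\dots,k$ is diverted later, and the delays of their express agents are determined because of (4). Express agents of later frames start no earlier than $b_{k+1}$.

Round $k+2$ takes place by time $b_{k+2}+2W_{k+2}<b_k+6W_{k+2}=\mu(b_k)$. Every move is therefore known when it has to begin. In particular, an agent starts only after it has been revealed. ∎

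## 5 Competitive Ratio Upper Bound

We first bound the time that the diverted agents spend in the slow plan. For a diverted agent $a_i$, let $j$ be the first round whose Step 1 follows its diversion. Let $\omega_i$ be its arrival time in the slow plan minus $z_{j-1}$.

**Lemma 10.** *Every diverted agent receives a batch, and $\sum_i\omega_i=O(\sqrt m\,F)$.*

*Proof.* All sums over $i$ range over the diverted agents. Let $D_i$ be the smallest scale at least $\max(\mathit{dist}_i,W^*)$, and let $S=\sum_iD_i$. There are at most $W^*$ diverted agents by Lemma 7, so
$$S\le16\sum_i\mathit{dist}_i+(W^*)^2=O(F).$$
Agent $a_i$ is a candidate only at scales $D\le D_i$. Let $n_{i,D}$ be the number of $D$-slots for which it is a candidate. These slots are consecutive. Let $n'_{i,D}$ be the number of them in which it is unblocked.

A slot with $k\ge1$ unblocked candidates receives a batch of size at least $\sqrt k/4\ge k/(4\sqrt m)$. Each agent joins at most one batch, so
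$$\sum_i\sum_{D\le D_i}D\,n'_{i,D}\le4\sqrt m\,S.\tag{6}$$

Now consider $n$ consecutive $D$-slots. A single wave blocks $a_i$ in at most three of them. The values $\phi(s_i)$ of the blocking waves lie in an interval of length $10D(n+2)$. This interval meets at most $(n+2)D/D'+2$ slots of scale $D'$, each with at most two waves. The number of the $n$ slots in which $a_i$ is blocked is therefore at most
$$\sum_{D<D'\le S}6\left(\frac{(n+2)D}{D'}+2\right)\le\frac25(n+2)+12\log_{16}\frac SD,$$
where $D'$ ranges over scales. It follows that
$$n_{i,D}+2=O\bigl(n'_{i,D}+\sqrt{S/D}\bigr).\tag{7}$$
In particular, all $n_{i,D}$ are finite. Since $z_j\to\infty$, every diverted agent receives a batch.

The scale at which $a_i$ is a candidate never decreases. The slow time that it spends at scale $D$, including its final slot if that has scale $D$, is thus at most $10D(n_{i,D}+2)$. By (6), (7), and the Cauchy–Schwarz inequality,
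$$\sum_i\omega_i=O\Bigl(\sqrt m\,S+\sum_i\sqrt{SD_i}\Bigr)=O(\sqrt m\,S)=O(\sqrt m\,F).\qquad∎$$

**Theorem 11.** *CONVOY is a deterministic algorithm in PLAN-ALL that uses no knowledge of $m$. On every connected undirected graph, its flowtime is $O(\sqrt m)\cdot F$, with an absolute constant.*

*Proof.* By Lemmas 8, 9, and 10, CONVOY is an online rule that delivers all agents without collisions. Let $a_i$ belong to frame $k$. If it is never diverted, it arrives in the merged plan before $b_{k+2}\le b_k+4W^*$ by (4).

Otherwise, it is diverted by the end of round $k+2$. Its slow arrival time is then at most $z_{k+2}+\omega_i\le y_{k+1}+4W^*+\omega_i$. Its merged arrival time is thus at most
$$b_{k+1}+8W^*+2\omega_i\le b_k+10W^*+2\omega_i.$$

We have $b_k\le r_i+7W^*$ and $\mu(t)\le t+6W^*$. The flowtime is therefore at most
$$23mW^*+2\sum_i\omega_i=O\bigl(m\sqrt F+\sqrt m\,F\bigr).$$
This is $O(\sqrt m\,F)$ because $m\le F$. ∎

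## 6 Competitive Ratio Lower Bounds

We now show that no algorithm is asymptotically better than CONVOY and that optimal replanning is much worse. Both proofs use the $1\times5$ grid with vertices $v_0,\dots,v_4$ in this order. They count flowtime as the sum, over all times, of the number of agents that have been revealed and have not arrived.

### 6.1 All Algorithms

**Theorem 12.** *On the $1\times5$ grid, every online MAPF algorithm has competitive ratio at least $(1/6-o(1))\sqrt m$ with respect to flowtime, even if it is randomized and knows $m$.*

*Proof.* Let $m\ge5$ and $n=\lfloor\sqrt m\rfloor$. At each time $0,\dots,n-1$, release a *left* agent from $v_2$ to $v_0$ and a *right* agent from $v_2$ to $v_4$. At each of the next $m-2n$ times, release one *late* agent. In the left instance, all late agents travel from $v_1$ to $v_0$. In the right instance, they travel from $v_3$ to $v_4$.

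In the left instance, we can start the left agents at their release times, the late agents one step after theirs, and the right agents $n$ steps after theirs. This gives $F\le2m+n^2\le3m$. The right instance is symmetric.

The algorithm cannot distinguish the instances before time $n$. At most $n$ agents start before then, since each of them occupies $v_2$. By symmetry, we may assume that the number $U$ of left agents that do not start before time $n$ satisfies $\mathbb E[U]\ge n/2$.

Consider the left instance. Each of these $U$ agents and each late agent occupies $v_1$, at time $n$ or later, just before it arrives. For $n\le t<m-n$, at most $t-n$ of them have thus arrived by time $t$, while $U+t-n+1$ have been revealed. The expected flowtime is at least $n(m-2n)/2=(1/2-o(1))m^{3/2}$. ∎

**Corollary 13.** *With unrestricted computation, the best competitive ratio in PLAN-ALL with respect to flowtime is $\Theta(\sqrt m)$. This holds for deterministic and for randomized algorithms, with or without knowledge of $m$, and both on general connected undirected graphs and on 4-neighbor grids.*

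### 6.2 Optimally Rational Algorithms

An algorithm in PLAN-ALL is *optimally rational* with respect to flowtime if, at every release time, it continues the moves made so far with a plan of least flowtime for the revealed agents.

**Theorem 14.** *On the $1\times5$ grid, every algorithm in PLAN-ALL that is optimally rational with respect to flowtime has competitive ratio $\Omega(m)$ with respect to flowtime, however it breaks ties.*

*Proof.* A *long* agent travels from $v_0$ to $v_4$. A *short* agent of type $j\in\{0,1,2,3\}$ travels from $v_j$ to $v_{j+1}$. Let $n=4096$, and call $[pn,(p+1)n)$ phase $p$. At the beginning of each phase $p=0,\dots,P-1$, release $n/4$ long agents and $n$ short agents of each of two *fresh* types. The fresh types are $0,1$ for even $p$ and $2,3$ for odd $p$. Thus $m=9nP/4$. Other values of $m$ are obtained by releasing a bounded number of extra agents much later.

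For each even $p$, an offline plan can serve the short agents of phases $p$ and $p+1$ in parallel during phase $p+1$. It can then serve the long agents of these phases in single file during phase $p+2$. Hence $F\le3nm=O(m)$.

Fix a phase and measure time from its beginning. Call a revealed agent *queued* if it has not started at that point, and let $q_j$ be the number of queued short agents of type $j$. We prove by induction that $q_j\le9n/8$ for the fresh types and $q_j\le n/4$ for the others. This holds in phase $0$. We show that it implies the following two statements, the second of which restores it for the next phase.

- (a) At most $n/8$ long agents arrive at times $1,\dots,n$.
- (b) For each $j$, at least $\min(q_j,n)-n/8$ queued short agents of type $j$ arrive by time $n$.

We compare the algorithm's plan with a reference plan. In it, the at most four agents in the graph move right without waiting. The queued short agents of type $j$ take the earliest free times at $v_j$ and leave at once. Let $\alpha_j$ be one more than the last time at which any agent planned so far occupies $v_j$, or $0$ if there is none. Let $j^*$ maximize $\alpha_j-j$. The queued long agents start in consecutive steps from time $\alpha_{j^*}-j^*$ and never wait. This plan is collision-free.

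Let $N_{j^*}$ be the set of agents that occupy $v_{j^*}$ in the reference plan. Since $\alpha_{j^*}\ge n-3>4$, the occupant at time $\alpha_{j^*}-1$ is a queued short agent. So $v_{j^*}$ is never free before then, and the agents of $N_{j^*}$ occupy it at exactly the times $0,\dots,|N_{j^*}|-1$. For $j\ne j^*$, let $N_j$ be the set of queued short agents of type $j$. The four sets are disjoint.

In any plan, every agent $a_i\in N_j$ occupies $v_j$ at some time $t\ge0$ and arrives at least $d(v_j,g_i)$ steps after the last such time. Let $\tau_{j,1}<\tau_{j,2}<\cdots$ be these last times, so that $\tau_{j,l}\ge l-1$. In the reference plan, the arrival bounds are tight, $\tau_{j^*,l}=l-1$, and $\tau_{j,l}\le l+3$ for $j\ne j^*$. The at most four remaining agents arrive by time $4$. The algorithm's plan is no worse, so it satisfies
$$\sum_{j,l}\bigl(\tau_{j,l}-(l-1)\bigr)\le4\sum_jq_j+16\le11n+16<213^2.$$
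Suppose that, for some $j$, exactly $\min(|N_j|,n)-x$ of the times $\tau_{j,l}$ are less than $n$. Then each of the next $x$ terms of the sum is at least $x$. Hence $x\le212$ for every $j$.

Choose a fresh type $j\ne j^*$. Short agents occupy $v_j$ at all but at most $212$ of the times $0,\dots,n-1$. So at most $212$ queued long agents, and at most $216$ long agents in total, arrive at times $1,\dots,n$. This proves (a).

For $j\ne j^*$, statement (b) follows directly from $x\le212$. For $j^*$, consider the agents with $\tau_{j^*,l}<n$ that are not queued short agents. At most four of them were in the graph initially. At most $212$ are queued long agents that arrive by time $n$, and at most four more are still in the graph then. Since $212+220\le n/8$, statement (b) follows.

By (a), at least $(p+1)n/8$ revealed long agents have not arrived at each time in phase $p$. The flowtime is thus at least $n^2P^2/16=m^2/81$, whereas $F=O(m)$. ∎

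## 7 Conclusions

With rerouting and unrestricted computation, the competitive ratio of online MAPF with respect to flowtime is $\Theta(\sqrt m)$. Neither randomization nor knowledge of the number of agents changes this order. Always following a flowtime-optimal plan for the revealed agents gives only $\Omega(m)$, even on five vertices.

Two questions remain open: (1) whether a polynomial-time algorithm can be $O(\sqrt m)$-competitive, and (2) whether an algorithm that is rational in the sense of Ma (2021) can have a sublinear ratio.
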